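# Best-of-$N$ under Stochastic Dynamics Costs $T^{\Theta(\log N)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to match Best-of-$N$ sampling in a stochastic environment with horizon $T$ and arbitrary state and action spaces. Under deterministic dynamics, $N$ rollouts of a reference policy give regret at most $C^\pi/N$ against every policy $\pi$, where $C^\pi$ is its coverage coefficient. Under stochastic dynamics, we attain the same guarantee with $(T\log N)^{O(\log N)}$ calls. For fixed $N$, this is polynomial in the horizon, without function approximation or regularization of the objective. We also prove that $T^{\Omega(\log N)}$ calls are necessary once $T\gtrsim\log^2N$, even with two actions and known transitions. The upper bound separates the action and transition parts of the return to obtain a policy improvement step whose contraction factor is independent of the horizon.

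## 1 Introduction

Best-of-$N$ sampling is a standard way to improve a pretrained policy at inference time: draw $N$ trajectories and execute the one with the highest reward. Its performance is governed by how well the reference policy covers a good policy (Huang et al., 2025). It needs no learned value function, and its cost is linear in the horizon however large the state space is.

This argument requires the selected trajectory to be reproducible. An agent that interacts with users, tools, or a physical system controls only its own actions. A high simulated reward may then reflect favorable transitions, and conditioning on it produces risk-seeking behavior (Levine, 2018). This raises a basic question. Does coverage still permit efficient planning when the dynamics are stochastic?

Existing guarantees leave this question open. Sparse sampling is independent of the number of states but exponential in the horizon (Kearns et al., 2002). The accompanying lower bound hides the reward at one leaf of a tree, so it does not constrain planning against well-covered policies. Entropy regularization gives polynomial dependence on the accuracy for a fixed discount factor (Grill et al., 2019; Meunier et al., 2025), and sharp horizon dependence is available for tabular problems (Liu, 2026). The nested-expectation estimator of Syed and Wang (2023) is exponential in the depth. Closest in spirit is the expansion of Goldberg and Chen (2018), whose nesting depth is of order $1/\varepsilon$ at any horizon, but which is specific to optimal stopping. To our knowledge, neither a subexponential planner nor a superpolynomial lower bound was known under coverage alone.

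In this paper, we give matching bounds. Our starting point is the analysis of inverse reinforcement learning by Schlaginhaufen and Kamgarpour (2026, Appendices A.4–A.5 and D.2). They split the return into action advantages and transition residuals, a martingale decomposition also used by Pan and Schölkopf (2024). They then show that only the advantages enter the curvature of the soft value, and that this curvature is stable in a neighborhood where trajectory density ratios are bounded. We turn this idea into a planner. We tilt the reference policy along its estimated advantages and stop when the trajectory law has moved a constant distance. The gain is the same quadratic form in the advantages, and the horizon does not enter it.

**Contributions.**

1. In Section 3, we show that local tilts contract a coverage-weighted optimality gap by a universal factor (Theorem 3.2).
2. In Section 4.2, we combine these tilts with a multilevel estimator to match Best-of-$N$ using $(T\log N)^{O(\log N)}$ simulator calls (Theorem 4.2).
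3. In Section 4.3, we prove a lower bound of $T^{\Omega(\log N)}$. We also show that a cost polynomial in the horizon and the coverage is impossible even at constant accuracy (Theorem 4.3).

## 2 Problem Statement

### 2.1 Notation

Logarithms are natural unless a base is shown, and asymptotic notation hides universal constants. We write $\operatorname{clip}_I$ for projection onto an interval $I$, and set $\varepsilon_l:=(3/4)^l$. The *error* of an estimator is its root mean squared error. All spaces are standard Borel, and all functions and kernels are measurable.

### 2.2 MDP Setup

An episode starts at a fixed state $s_1$. For $t=1,\dots,T$, the agent selects $a_t$ and observes $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Without loss of generality, states record the history. The total reward is then a function $r(s_{T+1})$ of the terminal state, which we assume lies in $[0,1]$. We write $V^\pi(s)$ for the expected reward of $\pi$ from $s$, and $J(\pi):=V^\pi(s_1)$.

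A reference policy $\pi^{\mathsf{ref}}$ is given, and $\mathbb E$ without a superscript denotes expectation under it. The likelihood ratio and coverage coefficient of $\pi$ are
$$
L_t:=\prod_{k<t}\frac{\mathrm d\pi(\cdot\mid s_k)}{\mathrm d\pi^{\mathsf{ref}}(\cdot\mid s_k)}(a_k),
\qquad C^\pi:=\mathbb E[L_{T+1}^2]\ge1,
$$
with $C^\pi=\infty$ if the trajectory law is not absolutely continuous. For a trajectory launched from a later state, all sums and products begin at that state.

### 2.3 Planning with a Simulator

A simulator call draws a reference action at a state, draws a transition from a state-action pair, or evaluates $r$ at a terminal state. A *planner* makes such calls while acting in one real episode. We write $J(\hat\pi)$ for its expected reward, including its internal randomness. Its *cost* is the expected number of calls, in the worst case over MDPs.

**Definition 2.1.** A planner is *$N$-competitive* if, in every MDP of horizon $T$,
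$$
J(\pi)-J(\hat\pi)\le C^\pi/N\qquad\text{for all policies }\pi.
$$

Our planner queries only states that it has already generated or observed. Our lower bound allows queries at arbitrary states.

## 3 Horizon-Free Policy Improvement

Call an MDP *binary* if its actions are $\pm1$ and its reference policy is uniform. Lemma A.1 reduces the general problem to this case. We denote the binary horizon by $H$.

For a bounded function $f$ on states, let $Pf(s,a)$ be its expectation at the next state, and define
$$
Kf(s):=\frac{Pf(s,1)+Pf(s,-1)}2,\qquad
\alpha^f(s):=\frac{Pf(s,1)-Pf(s,-1)}2,\qquad
d^f:=f-Kf.
$$
Each increment splits into an action advantage, a drift, and a transition residual:
$$
f(s_{t+1})-f(s_t)=a_t\alpha^f(s_t)-d^f(s_t)+\big[f(s_{t+1})-Pf(s_t,a_t)\big].
$$
The residual has conditional mean zero under every policy. Hence, if $a_t$ has conditional mean $v_t$, then for every stopping time $\sigma$,
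$$
\mathbb E^v[f(s_\sigma)]-f(s)=\mathbb E^v\sum_{t<\sigma}\big(v_t\alpha^f(s_t)-d^f(s_t)\big).\tag{1}
$$

**Definition 3.1.** A function $U$ with values in $[0,1]$ has *gap* $\gamma$ if $U=r$ at terminal states and
$$
V^\pi(s)\le U(s)+\gamma\sqrt c
$$
for all $s$, all $c\ge1$, and all $\pi$ whose likelihood ratio from $s$ is almost surely at most $c$. A function $f$ is *superharmonic* if $d^f\ge0$. It is an *$\varepsilon$-majorant* of $U$ if it is superharmonic and $U\le f\le U+\varepsilon$.

**Local tilts.** Fix a superharmonic $f$ and a scale $x\in(0,1]$. Set $\kappa:=2^{-11}$ and $y:=\kappa x$. At each nonterminal state $s_t$, the tilt draws fresh estimates $\hat\alpha_t$ of $\alpha^f(s_t)$ and $\hat d_t\ge0$ of $d^f(s_t)$, each with error at most $y/(128H)$. It computes
$$
u_t:=\operatorname{clip}_{[-1,1]}(\hat\alpha_t/x),\qquad q_t:=u_t\hat\alpha_t-\hat d_t.
$$
Let $\tau$ be the first time $t$ at which one of the following holds, checked in this order:

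- **(E)** The episode has ended: $t=H+1$.
- **(F)** The estimated gain has fallen too far: $\sum_{k\le t}q_k<-y$.
- **(S)** The movement budget is spent: $\sum_{k\le t}u_k^2\ge\kappa$.

Set $\sigma:=\tau+1$ in case (S), and $\sigma:=\tau$ otherwise. The tilt plays an action with mean $u_t$ at each $t<\sigma$. Define
$$
Y:=\sum_{t<\sigma}q_t,\qquad \bar Y:=\min\{Y,2y\},\qquad
B\varphi(s):=\mathbb E^u\big[\varphi(s_\sigma)-(Y-\bar Y)\big].
$$
Thus $B\varphi$ is a lower bound on the value of running the tilt and then collecting $\varphi$. The tilt depends on $f$ but not on $\varphi$, so $B$ is monotone and commutes with adding constants.

**Theorem 3.2 (Contraction).** *Let $U$ have gap $\gamma>0$. For each integer $j\ge0$, let $B_j$ correspond to a tilt at scale $\varepsilon_j$ built from an $\varepsilon_{j+40}$-majorant of $U$. Then:*

1. *$B_jU\le U+\varepsilon_j$ for every $j$.*
2. *The function $g:=\max\{U,\sup_jB_jU\}$ has gap $(1-2^{-19})\gamma$.*

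*Proof sketch.* Suppose that a comparator beats $U(s)$ by nearly $G:=\gamma\sqrt c$. At a stopping time, its remaining advantage is at most $GL^{-1/2}$, which has mean $G\,\mathbb E\sqrt L$. Any departure from the reference therefore reduces the possible remaining advantage in proportion to a squared Hellinger distance.

Choose $x\asymp G$. Over the duration of the tilt, the comparator must then stay close to the reference, and the tilt does so by construction. In case (S), the tilt collects a quadratic gain of order $x\sum u_t^2$. In case (F), the comparator suffers a visible loss. In case (E), it has no advantage left. Each case yields progress of order $G$. Appendix B gives the proof. ∎

The function $g$ need not be superharmonic. To iterate, we replace it by its *Snell envelope*, the function $U'$ with $U'=g$ at terminal states and $U'=\max\{g,KU'\}$ elsewhere. This is the smallest superharmonic function above $g$. It is attained by following the reference policy until the best time to collect $g$.

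## 4 Simulation Guarantees

### 4.1 Deterministic Baseline

We first record the guarantee that we aim to match. It is a version of the known coverage bounds for Best-of-$N$, and Appendix A.1 contains a short proof.

**Proposition 4.1.** *Under deterministic dynamics, executing the best of $N$ reference rollouts gives $J(\pi)-J(\hat\pi)\le C^\pi/N$ for all $\pi$, at cost $O(NT)$.*

### 4.2 Upper Bound

**Theorem 4.2.** *For all $T\ge2$ and $N\ge3$, there is an $N$-competitive planner of cost*
$$
(T\log N)^{O(\log N)}.
$$

*Proof sketch.* Start from the value of the reference policy, and alternate the step of Theorem 3.2 with a Snell envelope. After $m=O(\log N)$ stages, the gap is $O(N^{-3/2})$, which suffices.

Approximating each envelope in turn would give nesting depth of order $\log^2N$. We instead refine the stages together. By Part 1 of Theorem 3.2, tilts at fine scales can be ignored at coarse accuracy. An $\varepsilon_{l+1}$-majorant at stage $i$ therefore needs only the $\varepsilon_l$-majorant at stage $i$ and majorants of accuracy $\varepsilon_{l+O(1)}$ or coarser at stage $i-1$. The total depth is $O(l+i)$.

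Finally, each refinement changes the function by $O(H\varepsilon_l)$, and (1) removes the transition noise when evaluating tilts. Expensive corrections can thus be sampled rarely. Each level multiplies the cost by a polynomial in $H$ and $\log N$. The full proof is in Appendix C. ∎

### 4.3 Lower Bound

**Theorem 4.3.** *There is a universal $T_0$ such that the following hold for $T\ge T_0$, even for binary MDPs with known transitions and rewards in $\{0,1\}$.*

1. *(Matching exponent) If $N>64$ and $T\ge\log^2N$, every $N$-competitive planner has cost at least $T^{(\lceil\log_8N\rceil-2)/16}$.*
2. *(Constant accuracy) Let $1\le k\le T^{1/6}$ be an integer. For every planner of cost less than $T^{k/16}$, there is an MDP in which $J(\hat\pi)\le7/8$, although some policy has $J(\pi)=1$ and $C^\pi\le2(4k)^k$.*

The construction, given in Appendix D, nests $k$ hidden random walks. Each walk is driven either by the agent or by nature. Telling the two apart requires $T^{\Omega(1)}$ evaluations of the next level, and these costs multiply.

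### 4.4 Implications for Inference-Time Planning

For $N>64$ and $T\ge\max\{T_0,\log^2N\}$, the optimal cost is $T^{\Theta(\log N)}$, compared with $O(NT)$ under deterministic dynamics.

Taking $N=C/\varepsilon$ gives a planner that comes within $\varepsilon$ of every policy with $C^\pi\le C$. Its cost is polynomial in $T$ for fixed $C$ and $\varepsilon$, and quasi-polynomial in all three parameters. Conversely, Part 2 of Theorem 4.3 gives a lower bound of $T^{\Omega(\log C/\log\log C)}$ at constant accuracy. No tree search or particle method can therefore guarantee cost polynomial in $T$ and $C$ from this simulator access alone.

## 5 Conclusion

Coverage suffices to avoid exponential dependence on the horizon in stochastic planning, but it does not give a fully polynomial algorithm. Matching Best-of-$N$ requires a horizon exponent of order $\log N$, and local tilts attain it.

Several questions remain. Our constants are large and have not been optimized, so the planner is not a practical proposal. The bounds need not match when $T<\log^2N$. At constant accuracy, a factor of $\log\log C$ separates the two exponents.

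## A Preliminaries

### A.1 Proof of Proposition 4.1

Fix a reward threshold. Let $p$ and $q$ be the probabilities of exceeding it under $\pi^{\mathsf{ref}}$ and $\pi$, and set $z:=N/C^\pi$. Cauchy–Schwarz gives $Np\ge zq^2$. The best rollout exceeds the threshold with probability $1-(1-p)^N\ge zq^2/(1+zq^2)$. Moreover,
$$
q-\frac{zq^2}{1+zq^2}\le\frac1z,
$$
since this is equivalent to $(1-q)\,zq\,(1-zq)\le1$. Integrating over thresholds in $[0,1]$ proves the claim. ∎

### A.2 Reduction to Two Actions

Fix $c>1$, and let $M$ be the smallest power of two with $M\ge T^2c^4$. Replace each original step by the following steps. First, nature draws $M$ independent reference actions, and the agent's action has no effect. Next, the agent selects one candidate through $\log_2M$ binary choices. The last choice triggers the original transition.

This binary MDP has horizon $H=T(1+\log_2M)$. Each of its simulator calls uses at most $M$ original calls. Its policies can be executed in the original MDP with the same expected reward, because the planner can draw the candidates itself.

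**Lemma A.1.** *For every original policy $\pi$, the binary MDP has a policy with likelihood ratio at most $c$ and value at least $J(\pi)-3C^\pi/c$.*

*Proof.* Assume $C^\pi<\infty$. Work under uniform binary actions, so that the original trajectory has the reference law.

*Step 1 (Truncation).* Let $\rho_t$ be the density of $\pi(\cdot\mid s_t)$ with respect to the reference. Let $a^1,\dots,a^M$ be the candidates and $I$ the selected index. Starting from $w_1=1$, define
$$
\bar\rho_t(a):=\rho_t(a)\mathbf 1\{c^{-1}\le L_t\rho_t(a)\le c\},\qquad
m_t:=\frac1M\sum_i\bar\rho_t(a^i),\qquad
w_{t+1}:=\frac{w_t\,\bar\rho_t(a^I)}{\max\{1,m_t\}}.
$$
Then $w_t\le\min\{L_t,c\}$, and $w$ vanishes once $L$ leaves $[c^{-1},c]$. The average of $w_{t+1}$ over $I$ is $\bar w_{t+1}:=w_t\min\{1,m_t\}\le w_t$.

If $w_t>0$, then $\bar\rho_t\le c^2$. Given the past, $m_t$ therefore has mean $\mu_t\le1$ and variance at most $c^2/M$. So $\min\{1,m_t\}$ has conditional mean at least $\mu_t-c/\sqrt M$, and
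$$
1-\mathbb Ew_{T+1}\le\sum_t\mathbb E[w_t(1-\mu_t)]+\frac{Tc}{\sqrt M}
\le\mathbb P^\pi\big(L\text{ leaves }[c^{-1},c]\big)+\frac1c.
$$
Change measure at the exit time. A lower exit has $\pi$-probability at most $1/c$. An upper exit has $\pi$-probability at most $C^\pi/c$, because $L^2$ is a submartingale under the reference. Since $w\le L$ and $0\le r\le1$, we obtain $\mathbb E[w_{T+1}r]\ge J(\pi)-3C^\pi/c$.

*Step 2 (Completion).* Set $w'_1=1$ and
$$
c-w'_{t+1}:=(c-w'_t)\,\frac{c-w_{t+1}}{c-\bar w_{t+1}},
$$
with $w'_{t+1}:=c$ if the denominator vanishes. Inductively, $0\le c-w'_t\le c-w_t\le c-\bar w_{t+1}$. It follows that $w_{t+1}\le w'_{t+1}\le c$ and that $w'_{t+1}$ averages to $w'_t$ over $I$. Thus $w'$ is the likelihood ratio of a policy for selecting indices, which can be implemented bit by bit. Its value is $\mathbb E[w'_{T+1}r]\ge\mathbb E[w_{T+1}r]$. ∎

## B Contraction of the Gap

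*Proof of Theorem 3.2.*

*Setup.* Fix $j$, and write $x=\varepsilon_j$ and $B=B_j$. Let $f$ be the majorant used by the tilt. Since $(3/4)^{40}\le2^{-16}$,
$$
U\le f\le U+y/32.\tag{2}
$$
Under every policy considered below, we also draw the tilt's estimates at each visited state. Let $\mathcal F_t$ contain the trajectory through $s_t$ and the estimates through time $t$. Then $u_t,q_t,\tau,Y$ are defined under all these policies, and $Y$ is $\mathcal F_\tau$-measurable. By (1) and the accuracy of the estimates, every adapted control $v$ and stopping time $\nu$ satisfy
$$
\Big|\mathbb E^v[f(s_\nu)]-f(s)-\mathbb E^v\sum_{t<\nu}(v_t\hat\alpha_t-\hat d_t)\Big|\le y/64.\tag{3}
$$

The stopping rule ensures $Y\ge-y$, so $\bar Y\in[-y,2y]$. For $k<\tau$, we have $|u_k|<1$, and hence $q_k=xu_k^2-\hat d_k\le xu_k^2$. Consequently,
$$
\sum_{k<t}u_k^2<\kappa\quad\text{and}\quad\sum_{k<t}q_k\le y\qquad\text{for }t\le\tau.\tag{4}
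$$
Applying (3) to the tilt gives
$$
\big|Bf(s)-f(s)-\mathbb E^u\bar Y\big|\le y/64.\tag{5}
$$

*Part 1.* By (2) and (5), $BU\le Bf\le U+3y\le U+x$.

*Part 2.* The function $g$ takes values in $[0,1]$ and equals $r$ at terminal states. Fix $s$ and a policy $\pi$ with likelihood ratio at most $c$ from $s$. Set $G:=\gamma\sqrt c$. The claim is trivial if $G>10$. Otherwise, choose $j$ such that
$$
3G/40<x\le G/10.
$$
Let $v_t$ be the mean action of $\pi$, so that $L_{t+1}=L_t(1+v_ta_t)$.

*Step 1 (A pathwise comparison).* Let $\nu_0:=\tau$ if (E) occurs or $Y>2y$, and $\nu_0:=\tau+1$ otherwise. Define
$$
\nu:=\min\{\nu_0,\inf\{t:L_t>4\}\},\qquad A:=\{\nu<\nu_0\},
$$
$$
X:=\sum_{t<\nu}\Big(q_t-\frac x2u_t^2\Big),\qquad
\xi:=\mathbb E[\bar Y\mid\mathcal F_\nu]\in[-y,2y].
$$
We claim that
$$
X\le\frac56\xi-\frac y6+2y\mathbf 1_A+\frac y3\mathbf 1\{\nu=H+1\}.\tag{6}
$$
On $A$, we have $\nu\le\tau$. Then $X\le y$ by (4), and (6) follows from $\xi\ge-y$. Off $A$, we have $\nu=\nu_0\ge\tau$ and $\xi=\bar Y$. There are four cases.

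- In case (F), $X<-y\le\frac56\bar Y-\frac y6$.
- In case (S) with $Y\le2y$, $X\le Y-\frac y2\le\frac56\bar Y-\frac y6$.
- In case (S) with $Y>2y$, (4) gives $X\le y\le\frac56\bar Y-\frac y6$.
- In case (E), $\nu=H+1$ and $X\le Y=\bar Y\le y$, so $X\le\frac56\bar Y+\frac y6$.

*Step 2 (Distance from the reference).* Set $h:=1-\mathbb E\sqrt{L_\nu}$, so that $\mathbb E(\sqrt{L_\nu}-1)^2=2h$. We use $(\sqrt{1+v}+\sqrt{1-v})/2\le1-v^2/8$ and the bound $L_t\le4$ for $t<\nu$. Telescoping gives
$$
h\ge\frac18\mathbb E\sum_{t<\nu}\sqrt{L_t}\,v_t^2\ge\frac1{16}\mathbb E^\pi\sum_{t<\nu}v_t^2.\tag{7}
$$
On $A$, we have $L_\nu>4$, and hence $L_\nu\le4(\sqrt{L_\nu}-1)^2$. The total variation distance between the two laws on $\mathcal F_\nu$ is at most $\sqrt{2h}$. Therefore,
$$
\mathbb P^\pi(A)\le8h,\qquad \mathbb E^\pi\xi\le\mathbb E\bar Y+3y\sqrt{2h}.\tag{8}
$$

*Step 3 (The comparator's value).* From $s_\nu$, the likelihood ratio of $\pi$ is at most $c/L_\nu$, almost surely under $\pi$. The gap assumption yields
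$$
V^\pi(s_\nu)\le f(s_\nu)+GL_\nu^{-1/2}-\frac y3\mathbf 1\{\nu=H+1\}.
$$
At terminal states, we used $V^\pi=U\le f$, $L_\nu\le8$, and $G\ge y$.

Since $u_t$ maximizes $v\hat\alpha_t-xv^2/2$ over $v\in[-1,1]$,
$$
v_t\hat\alpha_t-\hat d_t\le q_t-\frac x2u_t^2+\frac x2v_t^2.
$$
We have $V^\pi(s)=\mathbb E^\pi V^\pi(s_\nu)$ and $\mathbb E^\pi L_\nu^{-1/2}=1-h$. Combining the last two displays with (3) and (6)–(8) gives
$$
V^\pi(s)\le f(s)+\frac y{64}+G-\frac y6+\frac56\mathbb E\bar Y
+\frac52y\sqrt{2h}-(G-8x-16y)h.
$$
As $G-8x-16y\ge x$, the last two terms sum to at most $25y^2/(8x)=25\kappa y/8$.

*Step 4 (The tilt's value).* An action with mean $u_t$ has KL divergence at most $u_t^2$ from the uniform law. By (4) and the chain rule, the tilt's law on $\mathcal F_\tau$ has KL divergence at most $\kappa$ from the reference. Pinsker's inequality gives
$$
\mathbb E\bar Y\le\mathbb E^u\bar Y+3y\sqrt{\kappa/2}=\mathbb E^u\bar Y+3y/64.
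$$
Since $\frac16-\frac5{128}-\frac{25\kappa}8>\frac18$, we obtain from (5) and (2) that
$$
\begin{aligned}
V^\pi(s)&\le f(s)+\tfrac56\mathbb E^u\bar Y+G-\tfrac y8+\tfrac y{64}\\
&\le\tfrac16f(s)+\tfrac56Bf(s)+G-\tfrac y8+\tfrac y{32}\\
&\le g(s)+G-\tfrac y{16}.
\end{aligned}
$$
Finally, $y/16=2^{-15}x\ge2^{-19}G$. ∎

## C Upper Bound

We first show how to refine a majorant of a Snell envelope. We then construct samplers for all stages and describe the planner. We work in a binary MDP with $H\ge2$.

### C.1 Refining a Majorant

The following update is the martingale dual of Rogers (2002) and Haugh and Kogan (2004), in the iterative form studied by Chen and Glasserman (2007). We prove the contraction that we need.

Along a reference trajectory from $s$, define
$$
D_t:=\sum_{k<t}d^f(s_k),\qquad X_t^g:=f(s_t)-g(s_t)+D_t,\qquad
R_gf(s):=f(s)-\mathbb E\min_tX_t^g.
$$

**Lemma C.1.** *For bounded $f$ and $g$, the function $R_gf$ is superharmonic and at least $g$. If $U$ is the Snell envelope of $g$ and $f$ is an $\varepsilon$-majorant of $U$, then*
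$$
U\le R_gf\le U+\varepsilon/2,\qquad 0\le\min_tX_t^g\le(H+1)\varepsilon.
$$

*Proof.* The process $Z_t:=f(s_t)-f(s)+D_t$ is a mean-zero martingale, and $R_gf(s)=\mathbb E\max_t(g(s_t)-Z_t)$. Keeping only the first term of the maximum gives $R_gf\ge g$. Dropping that term gives $R_gf\ge KR_gf$. Hence $R_gf\ge U$.

Now let $f$ be an $\varepsilon$-majorant. Then $X_t^g\ge D_t\ge0$, the sequence $D_t$ is nondecreasing, and $D_{t+1}$ is known at time $t$. For $a\ge0$, let $\nu$ be the first time at which $X_t^g\le a$, the episode ends, or $D_{t+1}>a$. We always have $D_\nu\le a$. On the event $\min_tX_t^g\le a$, we also have $X_\nu^g\le a$.

Set $W:=f(s)-U(s)$. As $U$ is superharmonic and $U\ge g$,
$$
W\le\mathbb E[f(s_\nu)-U(s_\nu)+D_\nu]\le a+\varepsilon\,\mathbb P\big(\min_tX_t^g>a\big).
$$
Integrating over $a\in[0,W]$ gives $\mathbb E\min_tX_t^g\ge W^2/(2\varepsilon)$. Thus
$$
R_gf(s)-U(s)\le W-W^2/(2\varepsilon)\le\varepsilon/2.
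$$

For the pathwise bound, consider the first time at which $U=g$. Before that time, $U=KU$, so $d^f\le\varepsilon$. At that time, $f-g\le\varepsilon$. ∎

### C.2 Evaluating a Tilt

A *sampler of cost $\Lambda\ge1$* for a function $f$ returns, at any state $s$, an unbiased estimate of $f(s)$ with variance at most one. It uses at most $\Lambda$ simulator calls in expectation.

If $0\le f\le2$ and $\zeta\le1$, averaging gives unbiased estimates of $f(s)$, $\alpha^f(s)$, and $d^f(s)$ with error $\zeta$ at cost $O(\Lambda/\zeta^2)$. We implement tilts in this way, replacing $\hat d_t$ by its positive part. This does not increase the error, because $d^f\ge0$.

**Lemma C.2.** *Let $B$ correspond to a tilt at scale $x$ built from $f$. Suppose that $f$ and $\varphi$ take values in $[0,2]$, have samplers of cost $\Lambda$, and satisfy $\|f-\varphi\|_\infty\le x$. For $\zeta\le x$, one can estimate $B\varphi(s)$ with error $\zeta$ at cost $O(H^5\Lambda/\zeta^2)$.*

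*Proof.* Run the tilt. Then, at each visited nonterminal state, draw fresh unbiased estimates $\tilde\alpha_t,\tilde d_t$ of $\alpha^\varphi(s_t),d^\varphi(s_t)$ with error $x$. By (1),
$$
\bar Y+\sum_{t<\sigma}\big[u_t(\tilde\alpha_t-\hat\alpha_t)-(\tilde d_t-\hat d_t)\big]
$$
has mean $B\varphi(s)-\varphi(s)$. Both $\bar Y$ and each summand have root mean square $O(x)$, so the total has root mean square $O(Hx)$.

One run costs $O(H^3\Lambda/x^2)$. Average $O(H^2x^2/\zeta^2)$ runs, and add an estimate of $\varphi(s)$. ∎

### C.3 The Multilevel Construction

Let $U_0$ be the value of the reference policy. Suppose that $U_{i-1}$ has $\varepsilon_l$-majorants $f_{i-1,l}$ with samplers, for all $l\ge0$. Let $B_{i,j}$ correspond to the tilt at scale $\varepsilon_j$ built from $f_{i-1,j+40}$. Define
$$
g_i:=\max\Big\{U_{i-1},\sup_jB_{i,j}U_{i-1}\Big\},
$$
and let $U_i$ be the Snell envelope of $g_i$. The next proposition supplies the majorants for the following stage. Since $U_0$ has gap $1$, Theorem 3.2 shows that $U_i$ has gap $(1-2^{-19})^i$.

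**Proposition C.3.** *For all $i,l\ge0$, the function $U_i$ has an $\varepsilon_l$-majorant $f_{i,l}$ with a sampler of cost $(H(k+2))^{O(k+1)}$, where $k:=l+51i$.*

*Proof.* Take $f_{0,l}:=U_0$, sampled by one rollout, and $f_{i,0}:=1$ for $i\ge1$. We construct $f_{i,l+1}$ from $f:=f_{i,l}$. Write $\varepsilon:=\varepsilon_l$.

*Step 1 (Dropping fine scales).* Let $\varphi:=f_{i-1,l+10}$ and
$$
\tilde g:=\max\Big\{\varphi+\varepsilon_{l+10},\ \max_{j<l+10}B_{i,j}\varphi\Big\}.
$$
Part 1 of Theorem 3.2 and the bound $(3/4)^{10}<1/16$ give $g_i\le\tilde g\le g_i+\varepsilon/8$. The map $g\mapsto R_gf$ is monotone and commutes with constants. By Lemma C.1, the function $F:=R_{\tilde g}f$ is therefore superharmonic, and
$$
U_i\le F\le U_i+5\varepsilon/8,\qquad
\min_tX_t^{\tilde g}\in I:=[-\varepsilon,(H+1)\varepsilon].
$$

*Step 2 (Defining the new majorant).* Set $\zeta:=\varepsilon/(16(H+1))$. Draw one reference rollout from $s$. At every visited state, estimate $f$, $d^f$ (if the state is nonterminal), $\varphi$, and $B_{i,j}\varphi$ for $j<l+10$. Give each estimate error at most $\zeta/((H+1)(l+13))$. Lemma C.2 applies because $\|\varphi-f_{i-1,j+40}\|_\infty\le\varepsilon_j$.

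Insert these estimates into $\min_tX_t^{\tilde g}$, clip the result to $I$, and call it $\Xi(s)$. Its deviation from $\min_tX_t^{\tilde g}$ is at most the sum of the absolute estimation errors. Hence
$$
|f(s)-\mathbb E\,\Xi(s)-F(s)|\le\zeta.
$$
For a state $s$ at time $t$, define
$$
f_{i,l+1}(s):=f(s)-\mathbb E\,\Xi(s)+\big(2(H+1-t)+1\big)\zeta.\tag{9}
$$
The last term decreases by $2\zeta$ per step, so $f_{i,l+1}$ is superharmonic. Also, $F\le f_{i,l+1}\le F+\varepsilon/8$. Thus $f_{i,l+1}$ is an $\varepsilon_{l+1}$-majorant of $U_i$.

*Step 3 (Sampling).* The construction uses only $f_{i,l}$ and functions $f_{i-1,l'}$ with $l'\le l+49$. Let $\Lambda$ bound their sampler costs. One draw of $\Xi$ costs $(H(l+2))^{O(1)}\Lambda/\varepsilon^2$.

We use the randomized multilevel device of Rhee and Glynn (2015). In (9), replace $f(s)$ by a draw from its sampler. Independently, replace $\mathbb E\,\Xi(s)$ by $\Xi(s)/\varepsilon^2$ with probability $\varepsilon^2$, and by zero otherwise. This estimate is unbiased and has variance at most $1+(H+1)^2$. Averaging $O(H^2)$ copies yields a sampler of cost $(H(l+2))^{O(1)}\Lambda$.

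The index $l+51i$ strictly decreases in every recursive call, so the cost bound follows by induction. ∎

### C.4 Proof of Theorem 4.2

Apply Lemma A.1 with $c=6N$. Choose $m=O(\log N)$ such that $(1-2^{-19})^m\sqrt c\le1/(4N)$. Every original policy then satisfies
$$
J(\pi)\le U_m(s_1)+\frac{C^\pi}{2N}+\frac1{4N}.\tag{10}
$$
Choose $l=O(\log N)$ such that $\varepsilon:=\varepsilon_l\le1/(40mN)$.

*The planner.* Run phases $i=m,m-1,\dots,1$, and then follow the reference policy. In phase $i$, the following *options* are available:

- End the phase immediately. This option has score $U_{i-1}(s)$.
- Run the tilt defining $B_{i,j}$, for some $j<l$, and then end the phase. This option has score $B_{i,j}U_{i-1}(s)$.

By Part 1 of Theorem 3.2, the best score is at least $g_i(s)-\varepsilon$.

At the current nonterminal state, estimate $U_i(s)$ and all scores, using $f_{i,l}$ and $f_{i-1,l}$ in place of $U_i$ and $U_{i-1}$. By Lemma C.2 and Chebyshev's inequality, $(HN)^{O(1)}$ sampler calls make all estimates accurate to $2\varepsilon$, except with probability $\varepsilon/H$. If the best estimated score is at least the estimate of $U_i(s)$ minus $5\varepsilon$, execute that option. Otherwise, take a uniform action and repeat. At a terminal state, all remaining phases end.

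*Regret.* Suppose that the estimates at $s$ are accurate. If the planner continues, then $g_i(s)<U_i(s)$, so $KU_i(s)=U_i(s)$. If it executes an option, the option's true score is at least $U_i(s)-9\varepsilon$. This score is at most the expected value of $U_{i-1}$ when the option ends.

Each decision based on inaccurate estimates loses at most one, and a phase contains at most $\varepsilon$ such decisions in expectation. Hence a phase that starts at $s$ and ends at $s'$ satisfies
$$
\mathbb E^{\hat\pi}[U_{i-1}(s')]\ge U_i(s)-10\varepsilon.
$$
Summing over phases gives $J(\hat\pi)\ge U_m(s_1)-1/(4N)$. Together with (10) and $C^\pi\ge1$, this proves $N$-competitiveness.

*Cost.* The planner makes $(HN)^{O(1)}$ calls to samplers with index $k=O(\log N)$. Moreover, $M=(TN)^{O(1)}$ and $H=O(T\log(TN))$. Proposition C.3 gives total cost $(T\log N)^{O(\log N)}$. ∎

## D Lower Bound

### D.1 Construction

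Fix $p\in(0,1/4]$ and an integer $\ell$ such that $w:=\lfloor p\sqrt\ell\rfloor\ge1$. For $S\sim\operatorname{Bin}(\ell,1/2)$, let $\theta$ be the largest integer with $\Pr(S\ge\theta)\ge p$. Every atom of $S$ has mass at most $\ell^{-1/2}$, so
$$
\Pr(S\ge\theta)\ge p,\qquad\Pr(S>\theta-w)\le2p.\tag{11}
$$

We define a random *level-$k$ block with bit $b\in\{0,1\}$*. A level-$0$ block is a terminal state with reward $b$. A level-$k$ block begins with $\ell$ rounds. In each round, the agent chooses $a\in\{\pm1\}$ and nature draws a uniform $\omega\in\{\pm1\}$. The state records both.

For each history $z$ and action $a$, draw hidden independent uniform signs $\mu(z)$ and $\nu(z,a)$. The round played from $z$ scores
$$
\mathbf 1\{a=\mu(z)\}\quad\text{if }b=1,\qquad
\mathbf 1\{\omega=\nu(z,a)\}\quad\text{if }b=0.
$$
Each endpoint $z$ of the $\ell$ rounds has a total score $S(z)$ and an independent threshold $\vartheta(z)$, uniform on $\{\theta-w+1,\dots,\theta\}$. Attach to $z$ a level-$(k-1)$ block with bit $\mathbf 1\{S(z)\ge\vartheta(z)\}$, using fresh randomness. The hidden variables affect only the terminal rewards.

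**Lemma D.1.** *In every realization of a level-$k$ block with bit $1$, some policy has value $1$ and likelihood ratio at most $p^{-k}$. With bit $0$, every policy has value at most $1-(1-2p)^k$.*

*Proof.* With bit $1$, choose actions so that the score sequence is uniform conditioned on $S\ge\theta$. This has likelihood ratio at most $1/p$ and always leads to a block with bit $1$. With bit $0$, the scores are independent fair bits under every policy. By (11), the next block has bit $0$ with probability at least $1-2p$. Both claims follow by induction. ∎

### D.2 Hiding the Bit

We answer reward queries while postponing access to the bit. This type of composition argument is familiar from randomized query complexity (Ben-David and Kothari, 2018; Gavinsky et al., 2019).

**Lemma D.2.** *Let $\delta:=2/\sqrt w$. There is a randomized machine that answers adaptive reward queries with exactly the law of a level-$k$ block with bit $b$, and accesses $b$ only through an explicit read operation. Against every randomized algorithm,*
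$$
\Pr(\text{the machine reads }b)\le\delta^k\,\mathbb E[Q],
$$
*where $Q$ counts the queries up to and including the first that causes a read, or all queries if no read occurs.*

*Proof.* At level $0$, read $b$ at the first query. At level $k$, run an independent level-$(k-1)$ machine at each endpoint. When one of these first requests its bit, *reveal* that endpoint as follows.

*Step 1 (Coupling).* Sample the hidden signs along its path for both hypotheses $b=0$ and $b=1$, keeping all signs sampled earlier. In the round where the path leaves the previously revealed paths, sample any missing sign independently. In every later round, both required signs are new. Couple them so that the two scores equal the same fresh fair bit. For the first revealed endpoint, use this coupling in every round.

Draw a common fresh threshold. If both hypotheses give the endpoint the same bit, return it. Otherwise, read $b$ and return the appropriate bit. Under either fixed hypothesis, each hidden variable is uniform and independent of the past when first needed. The answers therefore have the correct law.

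Each reveal creates at most one new round with unequal scores. At the $j$th revealed endpoint, the two total scores thus differ by at most $j-1$. Given the past, this reveal causes a read with probability at most $(j-1)/w$.

*Step 2 (Counting).* Halt the interaction at the first read of $b$, and let $R$ be the number of reveals. Then
$$
\Pr(\text{read})\le\sum_{j\le\sqrt w}\frac{j-1}w\Pr(R\ge j)+\Pr(R>\sqrt w)\le\delta\,\mathbb E[R].
$$
Fix an endpoint $z$. Until its machine first reads, the rest of the system acts on it as a query algorithm with independent internal randomness. By induction, $z$ is revealed with probability at most $\delta^{k-1}\mathbb E[Q_z]$, where $Q_z$ counts the queries routed to it. Summing over $z$ gives $\mathbb E[R]\le\delta^{k-1}\mathbb E[Q]$. ∎

### D.3 Proof of Theorem 4.3

For Part 1, take $k=\lceil\log_8N\rceil-2$ and $p=1/4$. For Part 2, take $p=1/(4k)$. In both cases, let $\ell=\lfloor(T-1)/k\rfloor\ge T/(2k)$. The assumptions give $p\sqrt\ell\ge T^{1/4}/6$. For sufficiently large $T_0$, it follows that $\delta\le T^{-1/16}/2$.

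Draw a uniform bit $b$. Let the two initial actions lead to level-$k$ blocks with bits $b$ and $1-b$. Pad the horizon to $T$ with steps that do not affect the reward. By Lemma D.1, every realization has a policy with
$$
J(\pi)=1,\qquad C^\pi\le2p^{-k}.
$$

Consider a planner of cost less than $T^{k/16}$, and answer its reward queries with two independent machines from Lemma D.2. The probability that either machine reads its bit before the first real action is at most $\delta^kT^{k/16}\le1/2$. Until a read occurs, the interaction does not depend on $b$. The planner therefore enters the block with bit $0$ with probability at least $1/4$.

The bound in Lemma D.1 holds even for policies that know all hidden variables, so later queries cannot overcome it. Averaging over instances, some realization satisfies
$$
J(\pi)-J(\hat\pi)\ge\tfrac14(1-2p)^k.
$$
In Part 1, we have $N>8^{k+1}$, so this regret is at least $2^{-k}/4>2\cdot4^k/N\ge C^\pi/N$. The planner is therefore not $N$-competitive. In Part 2, we have $(1-1/(2k))^k\ge1/2$, so the regret is at least $1/8$. ∎
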